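# Exact Online Cohort Selection with $k+\tilde\Theta(k^{1/4})$ Pending Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair cohort selection, the scores of an individually fair classifier must be turned into a random set of exactly $k$ candidates without losing fairness. Bairaktari, Langton, Nguyen, Smedemark-Margulies and Ullman [BLN+23] asked for a cohort of maximum utility when candidates arrive in a stream and few of them may be kept waiting. For linear utility, their algorithm keeps $2k+O(1/\varepsilon)$ candidates pending, violates fairness by up to $\varepsilon$, and loses $O(k\sqrt\varepsilon)$ utility. We give an expected polynomial-time algorithm that is exactly fair and exactly optimal, and never has more than $k+O(k^{1/4}\log^{3/2}k)$ candidates pending. We also prove that every exactly fair and optimal algorithm needs $k+\Omega(k^{1/4})$ pending candidates, even in expectation. The upper bound holds for ratio utility as well.

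## 1 Introduction

Individual fairness [DHP+12] requires that two similar people receive a favorable decision with similar probabilities. Dwork and Ilvento [DI19] showed that this property can be lost when fair decisions are combined, for example when only $k$ positions are available. In their *fair cohort selection problem*, a fair classifier gives scores $s_1,\dots,s_n\in[0,1]$ to $n$ candidates, and exactly $k$ must be chosen. If the similarity metric is hidden, the selection probabilities inherit the classifier's guarantee by satisfying
$$|p_i-p_j|\le |s_i-s_j|\qquad\text{for all } i,j. \tag{1}$$

Bairaktari et al. [BLN+23] added an objective, either the *linear utility* $\sum_i p_is_i$ or the *ratio utility* $\min_i p_i/s_i$, and solved both offline problems. Immediate decisions cannot be fair on a stream of unknown length [DI19]. Their online model therefore lets candidates stay *pending*, and the goal is to keep few of them. We determine, up to a logarithmic factor, how many places beyond $k$ this model requires for linear utility.

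**Linear Utilities.** The best previous guarantee that we know is that of [BLN+23]. It keeps up to $2k+\lceil1/\varepsilon\rceil+1$ candidates, satisfies (1) up to an additive $\varepsilon$, and loses up to $k(\varepsilon+2\sqrt\varepsilon)$ utility. It gives no bound in terms of $k$ for the exact problem. We remove both errors and keep at most
$$k+O\big(k^{1/4}\log^{3/2}(2k)\big)$$
candidates, with probability one and for every stream length (Theorem 3.3).

**A Nearly Matching Lower Bound.** The exponent $1/4$ is optimal. For every exactly fair and optimal algorithm, there is a stream on which the expected number of pending candidates reaches $k+k^{1/4}/18-4$ (Theorem 3.5).

**Ratio Utilities.** For this objective, [BLN+23] give an exact algorithm whose bound on pending candidates is a constant multiple of $k$. Our algorithm lowers the leading constant to $1$, with the same second-order term as above (Theorem 4.1).

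The resource that we bound is the number of people awaiting an answer. Unlike the algorithms of [BLN+23], ours remembers the scores of rejected candidates, and its running time is polynomial in expectation. We have not optimized its constants, which are large.

### 1.1 Techniques

**Upper Bound.** The optimal probabilities are the numbers $s_i-\tau$ clipped to $[0,1]$, for a threshold $\tau$ that rises as candidates arrive. We could give each candidate an independent random priority and keep those above the threshold. The number kept would then fluctuate by about $\sqrt k$.

We reduce the fluctuation by oversampling and repeatedly halving. One halving step divides the priority axis into about $\sqrt k$ cells, pairs consecutive arrivals in each cell, and keeps one point per pair. With probability $\delta$, it postpones the choice until both points are known, and then uses it to cancel the local error. Postponement occupies about $\delta\sqrt k$ places and holds the error to about $k^{1/4}+1/\delta$. We take $\delta\approx k^{-1/4}$.

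These bounds can fail with small probability, while the cohort must always be filled and the marginals must be exact. A second set of priorities ensures that enough candidates always remain, without using any candidate too often. We remove the remaining bias by transferring weight between pending candidates.

**Lower Bound.** Many candidates with the same tiny score act as a class of total probability $1/2$. The number pending from such a class differs from $1/2$ by at least $1/2$. We arrange the classes in $\sqrt k$ parallel random binary searches of length $\sqrt k$. Each search accumulates an error of order $k^{1/4}$ unless the algorithm keeps extra candidates until the next move is known. Doing so for all the searches also costs order $k^{1/4}$ places.

### 1.2 Related Work

**Fair Cohort Selection.** The problem is due to [DI19]. The utilities, the pending model and the offline solutions are due to [BLN+23], as is the idea of protecting a group of top candidates. Goldberg, Fanti and Shah [GFS26] study clipped linear probabilities as a stable lottery.

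**Sampling from Streams.** For probabilities of the form $\min\{1,cs_i\}$, a reservoir of exactly $k$ items suffices [Cha82, CDK+11]. Our lower bound shows that additive shifts behave differently. Comparing random priorities with a threshold is standard [DLT07], as is repeated halving in quantile sketches [KLL16]. Our last step uses Bernoulli factories [NP05, Hub16] and the Bernoulli race of [DHKN17].

**Online Discrepancy.** Jiang, Kulkarni and Singla [JKS19] use a binary search to show that immediately coloring $n$ points on a line incurs discrepancy $\Omega(\sqrt n)$ against an oblivious adversary. Our lower bound runs many such searches to defeat postponement. Correcting an imbalance by an occasional informed choice is familiar from the $(1+\beta)$-choice process [PTW15] and from online thinning [DFGR19]. For candidates whose probabilities are not tiny, we use the self-balancing walk of Alweiss, Liu and Sawhney [ALS21], applied to dyadic intervals as in their paper.

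## 2 Preliminaries

### 2.1 Models

**Definition 2.1** (Online Cohort Selection [BLN+23]). A fixed sequence of $n\ge k$ scores is revealed one at a time, with $n$ unknown. After each arrival the algorithm may irrevocably reject candidates, and the others are *pending*. At the end it selects exactly $k$ pending candidates. It is *fairness-preserving* if its marginal selection probabilities satisfy (1) on every stream.

Running times count arithmetic operations and draws of uniform real numbers as single steps. We describe selection probabilities through a common threshold.

**Definition 2.2** (Curves and Thresholds). A *curve* is a nonincreasing, $1$-Lipschitz function $f:[-1,1]\to[0,1]$ with $O(1)$ linear pieces, $f(-1)=1$ and $f(1)=0$. Given a curve $f_i$ for each candidate, the *threshold* at time $t$ is
$$\tau_t=\min\Big\{x\in[-1,1]:\sum_{i\le t}f_i(x)\le k\Big\}.$$
The *mass at $x$* of a set $I$ of candidates is $\sum_{i\in I}f_i(x)$.

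Thresholds are nondecreasing, and $\sum_{i\le t}f_i(\tau_t)=k$ for $t\ge k$. Put $f^{-1}(a)=\sup\{x:f(x)>a\}$ for $0<a<1$, and $f^{-1}(a)=-1$ for $a\ge1$. Then $f^{-1}(a)>x$ if and only if $f(x)>a$.

Throughout, $\kappa=\max\{k,\kappa_0\}$ for a sufficiently large absolute constant $\kappa_0$.

### 2.2 Dependent Rounding

**Lemma 2.3** ([BLN+23]). Given $w\in[0,1]^n$ with $\sum_iw_i=k$, one can sample in linear time a set of size $k$ that contains each $i$ with probability $w_i$.

We need two online rounding procedures. Both run in polynomial time, and both are constructed in Appendix A.

**Lemma 2.4** (Primary Priorities). There is an integer $D=\Theta(\kappa^{1/4}\sqrt{\log\kappa})$ for which the following holds. Suppose candidates arrive in a fixed order, and candidate $i$ comes with a curve $f_i$ and a number $\tau^{(i)}$. Suppose the numbers $\tau^{(i)}$ are nondecreasing and $\sum_{j\le i}f_j(\tau^{(i)})\le k$.

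An online procedure *releases* each candidate with a priority $U_i\in[-1,1]$. At most $D$ candidates are unreleased after any arrival, and those left are released when the stream ends. For any $\tau\ge\max_i\tau^{(i)}$:

1. $\mathbb P(U_i>\tau)=f_i(\tau)$ for all $i$.
2. Let $G_0$ be the event that every prefix $I$ of the release order satisfies
$$\Big|\sum_{i\in I}\big(\mathbf 1[U_i>x]-f_i(x)\big)\Big|\le D\qquad\text{for all }x\ge\tau.$$
Then $\mathbb P(G_0^c)\le\kappa^{-10}$, and $\mathbb P(G_0^c,\ U_i>\tau)\le\kappa^{-10}f_i(\tau)$ for all $i$.

**Lemma 2.5** (Backup Priorities). There is an online procedure that immediately gives each candidate of a fixed sequence a priority $W_i\in[-1,1]$, such that for any $\tau$ with $\sum_if_i(\tau)\le\kappa$:

1. In every execution, each block $I$ of consecutive candidates has more than $\sum_{i\in I}f_i(\tau)-1$ members with $W_i>\tau$.
2. $\mathbb P(W_i>\tau)\le\kappa^3f_i(\tau)$ for all $i$.

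We also use the following Bernoulli factory.

**Lemma 2.6** ([Hub16, Theorem 1]). Let $C>1$ and $\epsilon\in(0,1)$. Given a coin of unknown bias $q\le(1-\epsilon)/C$, one can produce a flip of bias exactly $Cq$ using $O(C/\epsilon)$ flips in expectation.

## 3 Linear Utility

In this section, $f_i(x)=\min\{1,\max\{0,s_i-x\}\}$. We write $\tau=\tau_n$ and $p_i=f_i(\tau)$.

### 3.1 Offline Cohort Selection

The optimality of $p$ is proved in [BLN+23]. Our lower bound also needs uniqueness, which their exchange argument gives.

**Lemma 3.1.** The vector $p$ is the unique maximizer of linear utility among vectors in $[0,1]^n$ that sum to $k$ and satisfy (1).

*Proof.* Shifting and clipping do not increase distances, so $p$ is feasible. Let $q\ne p$ be feasible, and take any $i,j$ with $q_i<p_i$ and $q_j>p_j$. If $s_j\ge s_i$, then $0<p_i\le p_j<1$. This gives $q_j-q_i>p_j-p_i=s_j-s_i$, contrary to (1). Hence $q$ is obtained from $p$ by moving probability to strictly lower scores, and it has smaller utility. ∎

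### 3.2 Online Cohort Selection

In this subsection we use only that the $f_i$ are curves and that $s_i\ge s_j$ implies $f_i\ge f_j$. Let $L=400D$. Besides the unreleased candidates of Lemma 2.4, the algorithm holds candidates in four places.

**The top group.** Sort the candidates seen so far by decreasing score, breaking ties by arrival. At time $t$, the group $H$ is the longest initial segment in which every member has $f_i(\tau_t)\ge1/2$ and $\sum_{i\in H}(1-f_i(\tau_t))\le L$. Since thresholds only rise, a candidate outside $H$ never returns to it. Let $O$ be the set of all candidates seen so far that are outside $H$, including rejected ones.

**The slot.** The slot holds one member of $O$. Let $\lambda$ be the least $x$ with $\sum_{i\in O}f_i(x)\le1$. The first member of $O$ takes the slot. When a later addition to $O$ raises $\lambda$ to $\lambda'$, the occupant $i$ stays with probability $f_i(\lambda')/f_i(\lambda)$, and otherwise the newcomer replaces it. By induction, each $i\in O$ is the occupant with probability $f_i(\lambda)$.

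**The main pool.** Released candidates enter a pool $M$. Write $\pi_i=\max\{U_i,W_i\}$, and let $\mu(x)$ be the mass at $x$ of all candidates released so far. At time $t$, a member $j$ is *removable* if for every $x\in[\tau_t,\pi_j)$, at least $\mu(x)$ other members have $\pi_i>x$.

**The reserves.** Every candidate gets an independent uniform *mark* $\xi_i\in(0,1)$. For each $\rho\in[L/\kappa,2L)$ of the form $2^a$ with $a\in\mathbb Z$, there is a reserve $R_\rho$. Among the candidates evicted from $M$, it keeps the $3L$ with the largest values $f_i^{-1}(\xi_i/\rho)$.

> **Algorithm 1: Exact Online Cohort Selection**
>
> When candidate $t$ arrives:
>
> 1. Update $\tau_t$ and $H$.
> 2. Offer each new member of $O$ to the slot. Also pass it, with $\tau_t$, to the procedure of Lemma 2.4.
> 3. Pass the released candidates, in order, to the procedure of Lemma 2.5, and add them to $M$.
> 4. While $|M|>\mu(\tau_t)+2D+1$, evict a removable member with the smallest $U_i$ and offer it to every reserve.
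> 5. Reject all candidates that are no longer held anywhere.
>
> When the stream ends, release the remaining candidates and repeat steps 3 and 4. Then select the cohort as in the proof of Theorem 3.3.

Step 4 is well defined because a member with the smallest $\pi_i$ is removable whenever $|M|\ge\mu(\tau_t)+1$. The slot, the marks and the two priority procedures use independent randomness. In particular, Lemma 2.5 applies conditionally on the marks and on the whole run of the primary procedure.

From now on, $H$ and $O$ denote the final sets, and $m=\sum_{i\in O}p_i$.

**Lemma 3.2.** The final pool always has at least $\lfloor m\rfloor$ members with $\pi_i>\tau$. On the event $G_0$, it contains every candidate with $U_i>\tau$.

*Proof.* Consider the last eviction of a member with $\pi_j>\tau$, or the start of the stream if there is none. Just afterwards, the pool has at least $\mu(\tau)$ members with $\pi_i>\tau$, by removability. The candidates released later form a block of mass $m-\mu(\tau)$. By Lemma 2.5, the final count exceeds $m-1$, so it is at least $\lfloor m\rfloor$.

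Now assume $G_0$, and consider an eviction at a time $t$ when no candidate with $U_i>\tau$ has yet been evicted. At most $\mu(\tau)+D\le\mu(\tau_t)+D$ members have $U_i>\tau$. Hence more than $D+1$ members have $U_i\le\tau$. Let $j$ have the smallest $\pi_j$ among the latter, and let $x\in[\tau_t,\pi_j)$.

- If $x<\tau$, every member has $\pi_i>x$, and $|M|-1\ge\mu(\tau_t)\ge\mu(x)$.
- If $x\ge\tau$, at least $\mu(x)-D$ members have $U_i>x$. More than $D$ further members, other than $j$, have $\pi_i\ge\pi_j>x$.

Thus $j$ is removable, so the member actually evicted has $U_i\le\tau$. ∎

**Theorem 3.3.** On every stream, Algorithm 1 selects exactly $k$ candidates with marginal probabilities $p_1,\dots,p_n$. It is therefore fairness-preserving and achieves the optimal linear utility. It never has more than $k+O(k^{1/4}\log^{3/2}(2k))$ candidates pending, and its expected running time is polynomial in $n$.

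*Proof.* At any time $t$, the size of the top group exceeds its mass at $\tau_t$ by at most $L$. That mass and $\mu(\tau_t)$ sum to at most $k$. Adding the unreleased candidates, the slot and the reserves, the number pending is at most
$$(k+L+2D+1)+D+1+3L(\log_2\kappa+2).$$

It remains to describe the final selection. Let $d_i=\min\{p_i,1-p_i\}$ and $V=\sum_id_i$. We will use the identity
$$\sum_{j\in H}(1-p_j)=|H|-k+m. \tag{2}$$

**Case 1: $V<1/4$.** Every candidate with $p_i\ge1/2$ is in $H$, so $V=m+\sum_{j\in H}(1-p_j)$. By (2) and integrality, $|H|=k$ and $\sum_{j\in H}(1-p_j)=m$. If $m=0$, we output $H$.

Otherwise, $m<1$ gives $\lambda\le\tau$. Let $i$ be the occupant of the slot. With probability $p_i/f_i(\lambda)$, we let $i$ replace one member $j\in H$, chosen with probability $(1-p_j)/m$. We output the resulting set. It contains $i\in O$ with probability $p_i$ and omits $j\in H$ with probability $1-p_j$.

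**Case 2: $V\ge1/4$.** We construct weights $w^*\in[0,1]^n$ that are supported on pending candidates, always sum to $k$, and have expectation $p$. Lemma 2.3 then gives the cohort.

*Step 1: Unbiased weights with room for adjustment.* Let $\rho$ be the power of two with $L\le\rho\max\{m,1\}<2L$. It is the index of one of the reserves. For $i\in O$, let $X_i=\mathbf 1[U_i>\tau]$. Define $y$ and $z$ as follows.

- If $i\in H$, let $y_i=p_i$ and $z_i=d_i$.
- If $i\in O$ and $\rho\le1$, let $y_i=1/2$ when $\xi_i<\rho|X_i-p_i|$, and $y_i=X_i$ otherwise. Let $z_i=\frac12\mathbf 1[\xi_i<\rho d_i]$.
- If $i\in O$ and $\rho\ge2$, let $y_i=\max\{p_i,1/\rho\}\,\mathbf 1[\xi_i<\rho p_i]$ and $z_i=\min\{y_i,1-y_i\}$.

In the second case,
$$\mathbb E[y_i\mid X]-p_i=(1-\rho/2)(X_i-p_i). \tag{3}$$
Thus $\mathbb Ey=p$ in all cases. We also have $y_i\pm z_i\in[0,1]$, using $d_i\le|X_i-p_i|$ in the second case. For $i\in O$, a positive $y_i$ requires $U_i>\tau$ or $\xi_i<\rho p_i$. Each $z_i$ depends only on $\xi_i$ and takes at most one nonzero value.

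Put $\phi_i=\mathbb Ez_i$ and $\Phi=\sum_i\phi_i$. Then $\phi_i=\rho d_i/2$ in the second case, and $\phi_i=d_i$ in the other two. We claim that
$$\phi_i\ge p_i/\kappa^2\quad(i\in O),\qquad\quad \Phi\ge\begin{cases}L/2&\text{if }\rho\le1,\\ L/(4\rho)&\text{if }\rho\ge2.\end{cases} \tag{4}$$

Suppose some $i\in O$ has $p_i\ge1/2$. Then $H$ and the next candidate in score order form a set of at most $2k$ candidates with $\sum_j(1-p_j)>L$, and each term is at most $1-p_i$. It follows that $1-p_i\ge1/\kappa$ and $\Phi\ge L-1/2$. This shows that $d_i\ge p_i/\kappa$ for every $i\in O$, which gives the first claim because $\rho/2\ge1/\kappa$.

It remains to bound $\Phi$ when $d_i=p_i$ throughout $O$. If $\rho\le1$, then $m\ge L$ and $\Phi\ge\rho m/2\ge L/2$. If $\rho\ge2$, then $\Phi=V\ge\max\{m,1\}/4\ge L/(4\rho)$. This proves (4).

*Step 2: A good event.* Let $G$ be the event that $G_0$ holds, at most $3L$ members of $O$ have $\xi_i<\rho p_i$, and
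$$\Big|\sum_iy_i-k\Big|\le\frac{\Phi}{100},\qquad \frac\Phi2\le\sum_iz_i\le2\Phi.$$
The algorithm can test $G$ from its records. The event depends only on the primary procedure and the marks. On $G$, every candidate with $y_i>0$ is in $H\cup M\cup R_\rho$, by Lemma 3.2 and the definition of $R_\rho$.

Fix a run of the primary procedure in $G_0$, and put $h=\min\{1/2,1/\rho\}$. By (4), $\Phi/h\ge L/4$. Both $\sum y_i$ and $\sum z_i$ are now sums of independent terms, each with range at most $h$.

Both sums have variance at most $8h\Phi$. For $\sum y_i$ with $\rho\le1$, the variance is at most $\rho(2m+D)/4\le2L\le 8h\Phi$. In the other cases, each nonconstant term lies in $\{0,h\}$ and has mean $\phi_i$. By (3), the conditional mean of $\sum y_i$ is within $D\le\Phi/200$ of $k$ when $\rho\le1$. It equals $k$ when $\rho\ge2$. Finally, the number of $i\in O$ with $\xi_i<\rho p_i$ has mean $\rho m<2L$.

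Bernstein's inequality shows that $G$ fails with conditional probability $e^{-\Omega(L)}\le\kappa^{-10}$. This stays true if we fix any two marks, since they change the two sums by at most $2h\le\Phi/400$ and the count by at most $2$. Together with Lemma 2.4, we get
$$\mathbb P(G^c\mid\xi_i,\xi_j)\le2\kappa^{-10},\qquad \mathbb P(G^c,\ U_i>\tau)\le2\kappa^{-10}p_i. \tag{5}$$

*Step 3: Weights that always sum to $k$.* On $G$, set
$$w=y-\frac{\sum_iy_i-k}{\sum_iz_i}\,z,$$
so that $|w_i-y_i|\le z_i/50$.

Outside $G$, give weight $1$ to $\lfloor m\rfloor$ members of $M$ with $\pi_i>\tau$, which exist by Lemma 3.2. Give weight $0$ to the rest of $O$. Give each $j\in H$ weight $p_j$, and distribute the remaining $m-\lfloor m\rfloor$ over $H$ in proportion to $1-p_j$. By (2), the nonnegative number $\sum_{j\in H}(1-p_j)$ has the same fractional part as $m$, so no weight exceeds $1$.

In both cases $w\in[0,1]^n$ sums to $k$ and is supported on pending candidates. We claim that its bias $b_i=\mathbb Ew_i-p_i=\mathbb E[w_i-y_i]$ satisfies
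$$|b_i|\le\phi_i/40. \tag{6}$$
The event $G$ contributes at most $\phi_i/50$. For $i\in H$, its complement contributes at most $2\kappa^{-10}\phi_i$. For $i\in O$, we have $w_i=y_i=0$ unless $U_i>\tau$, $\xi_i<\rho p_i$ or $W_i>\tau$. By (4), (5) and Lemma 2.5, the complement of $G$ contributes at most
$$2\kappa^{-10}(1+\rho+\kappa^3)p_i\le\phi_i/200.$$
This proves (6).

*Step 4: Removing the bias.* Candidates with $\phi_i=0$ have no bias, and we leave their weights unchanged. For the others, let $\beta_i=b_i/\phi_i$, and for $i\ne j$ let $g_{ij}=\mathbb P(G\mid z_iz_j>0)$. By (5), $g_{ij}\ge3/4$.

Outside $G$, let $w^*=w$. On $G$, for each pair $i<j$ with $z_iz_j>0$, use fresh randomness to draw a sign $\sigma_{ij}\in\{\pm1\}$ with
$$\mathbb P(\sigma_{ij}=\pm1)=\frac{g_{ij}\pm4(\beta_i-\beta_j)}{2g_{ij}}. \tag{7}$$
Obtain $w^*$ from $w$ by moving weight $\sigma_{ij}z_iz_j/(4\Phi)$ from $i$ to $j$ for every such pair.

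The sum is preserved. Since $\sum_jz_j\le2\Phi$, we have $|w_i^*-y_i|\le z_i/50+z_i/2\le z_i$. Hence $w^*\in[0,1]^n$, and its support consists of pending candidates. Since $\mathbb E[\mathbf 1_Gz_iz_j]=g_{ij}\phi_i\phi_j$, the expected net weight leaving $i$ is
$$\sum_j\frac{\phi_i\phi_j(\beta_i-\beta_j)}{\Phi}=b_i-\frac{\phi_i}{\Phi}\sum_jb_j=b_i.$$
Therefore $\mathbb Ew^*=p$.

*Step 5: Running time.* All functions of $x$ that the algorithm examines have polynomially many linear pieces, so computing $w$ takes polynomial time. We draw the signs (7) by simulating independent runs on the stored scores, each ending at Step 3.

First we give bounded unbiased estimators.

- For $g_{ij}$, simulate a run with the two marks conditioned on $z_iz_j>0$, and report $\mathbf 1_G$.
- For $\beta_i$ with $i\in H$, report $(w_i-p_i)/\phi_i$, which lies in $[-1,1]$.
- For $\beta_i$ with $i\in O$, one run gives a coin of bias $\mathbb Ew_i\le2p_i$. By Lemma 2.6, or by thinning if $4p_i\ge1$, an expected $O(1/p_i)$ runs give a bit $Y$ with mean $\mathbb Ew_i/(4p_i)$. Report $(4Y-1)p_i/\phi_i$, which has absolute value at most $3\kappa^2$.

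Each numerator $a$ in (7) lies in $[1/2,2]$, and now has an unbiased estimator $A$ with $|A|\le J:=25\kappa^2$. A coin that shows heads with probability $(1-A/J)/2$ has bias $(1-a/J)/2$. Doubling this bias by Lemma 2.6 and complementing the result gives bias $a/J$, using $O(J)$ samples of $A$ in expectation.

We repeatedly choose one of the two numerators uniformly and flip its coin, stopping at the first head. The last choice has distribution (7), and the expected number of rounds is $O(J)$.

One sign therefore costs $O(\kappa^4(1/p_i+1/p_j))$ simulated runs in expectation. It is needed only if $z_iz_j>0$ in the real run, and $\mathbb P(z_i>0)\le2Lp_i$ for every $i$. The expected total is $O(n^2\kappa^4L)$ runs. ∎

**Corollary 3.4.** If the scores are individually fair for a metric $\mathcal D$, then so is Algorithm 1.

*Proof.* We have $|p_i-p_j|\le|s_i-s_j|\le\mathcal D(i,j)$. ∎

### 3.3 Lower Bound

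The next theorem places no restriction on time or memory.

**Theorem 3.5.** Suppose an online algorithm is fairness-preserving and achieves the optimal linear utility on every stream. If the expected number of pending candidates is at most $k+\Gamma$ at every time on every stream, then $\Gamma\ge k^{1/4}/18-4$.

*Proof.* By Lemma 3.1, the algorithm has marginals $f_i(\tau_n)$. Since the stream may end at any time $t\ge k$, candidate $i$ is pending at that time with probability at least $f_i(\tau_t)$.

**The streams.** A *class of level $h$* consists of $2^h$ candidates of score $2^{-h-1}$, so its total score is $1/2$. Let $T=\lfloor\sqrt k\rfloor$. Choose $T$ disjoint ranges of $2^T-1$ consecutive levels, all with $2^h\ge k+1$. Let $h_{\max}$ be the largest level.

The stream begins with $k2^{h_{\max}+1}$ candidates of score zero and continues for $T$ rounds. In round $t$, for each $j\in[T]$, a class arrives at the middle level of range $j$. After the round, a sign $\sigma_{j,t}$ replaces that range by its part above the middle ($+1$) or below the middle ($-1$). For now, fix the signs.

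**Each set of classes has a small expected surplus.** The total score is at most $k/2$, so the threshold is $-c$ for some $c>0$. The zeros force $c\le2^{-h_{\max}-1}$. Each member of a class has probability between $s_i$ and $s_i+c$, and there are fewer than $2^{h_{\max}+1}$ such candidates. Hence the zeros have total probability at least $k-\sum_is_i-1$. For any set $\mathcal C$ of classes that have arrived, it follows that
$$0\le\mathbb E[\text{number pending in }\mathcal C]-|\mathcal C|/2\le\Gamma+1. \tag{8}$$

**Each prefix of classes has a small error.** Take any $h$ with $2^h\ge k+1$. At the end of round $T$, let $a$ be the total score of the classes of level less than $h$. Let $a+Q_h$ be the number pending in these classes.

Suppose the stream continues with $r=k+1-\lfloor a\rfloor$ candidates of score $1$. The classes of level less than $h$ have fewer than $2^h$ members, and $r\le2^h$. The total mass at $x=2^{-h-1}$ therefore exceeds $r+a-1\ge k$. So the final threshold exceeds $x$, and only the new candidates and these classes can be selected.

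At least $k-r\ge a-3/2$ members of these classes must thus be pending almost surely. In other words, $Q_h\ge-3/2$. Combining this with (8) gives
$$\mathbb E|Q_h|\le\Gamma+4. \tag{9}$$

**The searches force a large error.** Consider the class from range $j$ in round $t$. Let $Y_{j,t}$ be the number pending from it at the end of round $t$, and $Z_{j,t}\le Y_{j,t}$ the number at the end of round $T$. By (8),
$$\sum_j\mathbb E[Y_{j,t}-Z_{j,t}]\le\Gamma+1\qquad\text{for every }t.$$

Within range $j$, every class with sign $+1$ has a smaller level than every class with sign $-1$. Hence $\sum_t\sigma_{j,t}(Z_{j,t}-1/2)=2Q_{h'}-Q_h-Q_{h''}$ for some $h\le h'\le h''$. Writing $S_j=\sum_t\sigma_{j,t}(Y_{j,t}-1/2)$, we obtain from (9) that
$$\sum_j\mathbb E|S_j|\le4T(\Gamma+4)+T(\Gamma+1). \tag{10}$$

Now draw the signs independently and uniformly. The sign $\sigma_{j,t}$ is independent of everything up to the end of round $t$, including $Y_{j,t}$. Also $|Y_{j,t}-1/2|\ge1/2$, because $Y_{j,t}$ is an integer. For convex $\psi$ and $|v|\ge1/2$,
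$$\psi(u+v)+\psi(u-v)\ge\psi(u+\tfrac12)+\psi(u-\tfrac12).$$
We may therefore replace the increments of $S_j$ by $\sigma_{j,t}/2$, from last to first, without increasing $\mathbb E|S_j|$. This gives
$$\mathbb E|S_j|\ge\tfrac12\,\mathbb E\Big|\sum_t\sigma_{j,t}\Big|\ge\tfrac12\sqrt{T/3}.$$
The last step is Hölder's inequality, with second moment $T$ and fourth moment at most $3T^2$. By (10), $5\Gamma+17\ge\sqrt{T/12}$. The theorem follows from $\sqrt T\ge k^{1/4}-1$. ∎

These streams are very long and use very small scores. The theorem concerns bounds that depend only on $k$, and leaves room for better bounds on restricted inputs.

## 4 Ratio Utility

By [BLN+23], the following fairness-preserving probabilities maximize ratio utility. If $\sum_js_j<k$, take $p_i=\min\{1,s_i+c\}$, with $c$ chosen to make the sum $k$. Otherwise take $p_i=ks_i/\sum_js_j$.

**Theorem 4.1.** There is a fairness-preserving online algorithm that achieves the optimal ratio utility, runs in expected polynomial time, and never has more than $k+O(k^{1/4}\log^{3/2}(2k))$ candidates pending.

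*Proof.* Let $f_i(x)=\min\{1,s_i-x\}$ for $x\le0$, and $f_i(x)=s_i(1-x)$ for $x\ge0$. These are curves, they are monotone in the score, and the values $f_i(\tau_n)$ are the probabilities above. Section 3.2 applies without change. ∎

We do not know whether a lower bound like Theorem 3.5 holds for ratio utility.

## Appendix A: Online Dependent Rounding

### A.1 Halving with a Buffer

Fix $K\ge2$, $\Lambda\ge1$ and $0<\delta\le1/2$. Put $B=\lceil\Lambda/\delta^2\rceil$ and $b=\lceil2\delta^3K/\Lambda+\Lambda+2\rceil$. The following procedure gives signs to a fixed sequence of distinct real points.

> **Algorithm 2: Halving**
>
> Maintain a partition of the line into intervals, called cells, starting with one cell. Each cell has at most one unpaired point. When a point arrives:
>
> 1. If its cell has no unpaired point, it becomes unpaired. With probability $\delta$ it enters the buffer, and otherwise it gets a uniform sign. If the buffer now has more than $b$ points, the lowest one leaves it and gets a uniform sign.
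> 2. Otherwise, it is paired with the unpaired point of its cell. If that point has a sign, the new point gets the opposite sign. If that point is in the buffer, remove it, and call the two points $u>v$. Let $S$ be the sum of the signs of points above $u$ in previously completed pairs. Give $u$ the sign $-\operatorname{sgn}S$, or a uniform sign if $S=0$, and give $v$ the opposite sign.
> 3. If the cell now contains $2B$ of the points received so far, split it into two cells with $B$ points each.

The times at which points get their signs depend only on the input and the buffer-entry coins. Negating all the uniform signs negates every sign. Hence, given those coins, each assigned sign is uniform.

**Lemma A.1.** Suppose at most $K$ input points exceed $\tau$. With probability $1-O(K^3e^{-\Lambda})$, at all times and for all $x\ge\tau$, the signs assigned to points above $x$ have a sum of absolute value $O(\Lambda/\delta+\delta\sqrt K)$.

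*Proof.* We first analyze the procedure with no limit on the buffer. It is enough to consider $K+1$ values of $x$.

**Completed pairs.** The pairing depends only on the input. List the pairs $u_j>v_j$ with $u_j>\tau$ in order of completion. There are at most $K$ of them. Let $\eta_j$ be the sign of $u_j$, and put
$$S_j(x)=\sum_{l\le j}\eta_l\,\mathbf 1[v_l\le x<u_l].$$
The coins belonging to pair $j$ do not affect pairs completed earlier. Therefore
$$\mathbb E[\eta_j\mid\eta_1,\dots,\eta_{j-1}]=-\delta\operatorname{sgn}S_{j-1}(u_j).$$
By the Azuma–Hoeffding inequality, any fixed signed sum of $r$ of the $\eta_j$ is within $\sqrt{2r\Lambda}$ of the corresponding sum of conditional means, except with probability $2e^{-\Lambda}$. We apply this to $O(K^3)$ sums.

First, let $x\ge\tau$ and $v_j\le x<u_j$. The interval $(x,u_j]$ lies in one cell when pair $j$ is completed. So $S_{j-1}(x)-S_{j-1}(u_j)$ is a fixed signed sum of at most $2B$ of the $\eta_l$, and
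$$|S_{j-1}(x)-S_{j-1}(u_j)|\le2B\delta+2\sqrt{B\Lambda}\le7\Lambda/\delta.$$

Second, for each $x$, apply the inequality to every run of consecutive pairs among those with $v_j\le x<u_j$. While $S_{j-1}(x)>7\Lambda/\delta$, such a pair has $S_{j-1}(u_j)>0$, and hence conditional mean $-\delta$. Starting from the last upward crossing of $7\Lambda/\delta$, we get
$$S_j(x)\le7\Lambda/\delta+1+\max_{r\ge0}\big(\sqrt{2r\Lambda}-\delta r\big)\le9\Lambda/\delta.$$
The lower bound on $S_j(x)$ is symmetric.

**Unpaired points.** At most $q=K/B+1$ cells meet $(\tau,\infty)$, so at most $q$ unpaired points exceed $\tau$. This set of points changes at most $2K$ times. Their signs, counted as zero while in the buffer, are independent and symmetric. By Hoeffding's inequality and a union bound, their contribution above any $x\ge\tau$ is always at most $\sqrt{2q\Lambda}=O(\delta\sqrt K+\sqrt\Lambda)$. By a Chernoff bound, fewer than $2\delta q+\Lambda\le b$ of them are in the buffer at any time. These statements fail with probability $O(K^2e^{-\Lambda})$.

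**The buffer limit.** Run the limited procedure with the same coins, on the event that all the bounds above hold. Its buffer is a subset of the unlimited buffer. Suppose it forces out a point $v$. Then $b$ higher points are in the buffer, which is impossible if $v>\tau$.

It is also impossible if $v$ is later paired with some $u>\tau$. Indeed, cells only split, so the current cell of $v$ contains the position $u$. All higher unpaired points lie in higher cells, and hence above $\tau$.

The limit therefore affects no point above $\tau$ and no partner of such a point. The two procedures give the same signs above $\tau$. ∎

### A.2 Proof of Lemma 2.4

We use the following result [ALS21, Theorem 1.1]. Given $d$, $T$ and $\epsilon$, an efficient online randomized algorithm signs any fixed sequence of at most $T$ vectors in the Euclidean unit ball of $\mathbb R^d$. With probability at least $1-\epsilon$, all its signed prefix sums have $\ell_\infty$ norm $O(\log(dT/\epsilon))$. If that algorithm fails, we continue with arbitrary signs. We multiply all its signs by one independent uniform sign, so that each sign is uniform.

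*Proof.* Let $\Lambda=20\ln\kappa$ and $E=\kappa^{1/4}\sqrt\Lambda$. Let $N=2^r$ be the power of two in $[\kappa,2\kappa)$. Call $i$ *light* if $f_i(\tau^{(i)})\le1/N$, and *heavy* otherwise. Draw independent uniform numbers $\theta_i\in(0,1)$. Every failure bound below also holds conditionally on any one $\theta_i$.

**Light candidates.** Give candidate $i$ the point $u_i=f_i^{-1}(\theta_i/N)$. These points are almost surely distinct, and $\mathbb P(u_i>x)=Nf_i(x)$ for $x\ge\tau$. Pass them through independent copies of Algorithm 2, numbered $\ell=r,r-1,\dots,1$, with parameters
$$K_\ell=2^{\ell+1}\kappa,\qquad\delta_\ell=2^{-\ell/2}\kappa^{-1/4}\sqrt\Lambda.$$
A sign $+1$ sends a point to the next copy. A sign $-1$ releases its candidate with $U_i=-1$. A point that passes copy $1$ is released with $U_i=u_i$. At the end of the stream, a point still in the buffer of copy $\ell$ is released with $U_i=u_i$ with probability $2^{-\ell}$, and with $U_i=-1$ otherwise.

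By induction on $\ell$, conditionally on the input to copy $\ell$, each input point ends with $U_i=u_i$ with probability $2^{-\ell}$. This proves part 1 for light candidates.

Copy $\ell$ has a buffer of size $O(2^{-\ell/2}E+\Lambda)$, so the buffers hold $O(E)$ candidates in total. Its error bound in Lemma A.1 is $O(2^{\ell/2}E)$.

At a moment between arrivals, let $n_\ell(x)$ count the points above $x$ received so far by copy $\ell$. Let $n_0(x)$ count those that have passed copy $1$. We first show that $n_r(x)/N$ is within $O(\sqrt\Lambda)$ of the mass at $x$ of the light candidates seen, at all times and for all $x\ge\tau$.

For a fixed time and a fixed $x$, Bernstein's inequality gives this with failure probability $O(e^{-\Lambda})$, since the variance of $n_r(x)$ is at most $N\kappa\le N^2$. The total mass at $\tau$ is at most $\kappa$. We can therefore choose $O(\kappa)$ times and $O(\kappa)$ values of $x$ so that the mass changes by $O(1)$ between consecutive choices. A union bound over these choices, and monotonicity in both variables, give the claim.

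Whenever copy $\ell$ satisfies the conclusion of Lemma A.1,
$$\big|2^{-(\ell-1)}n_{\ell-1}(x)-2^{-\ell}n_\ell(x)\big|=O(2^{-\ell/2}E).$$
These errors sum to $O(E)$. In particular, if all earlier copies succeed, then $n_\ell(\tau)\le2^\ell(\kappa+O(E))\le K_\ell$. Thus Lemma A.1 applies to copy $\ell$, conditionally on its input. We conclude that $n_0(x)$ is always within $O(E)$ of the light mass at $x$, except with probability $O(r\kappa^6e^{-\Lambda})$.

**Heavy candidates.** Divide $[-1,1]$ into $4N$ intervals of length $1/(2N)$. Consider the heavy candidates whose $\tau^{(i)}$ lies in one interval. By the Lipschitz condition, each has mass at least $1/(2N)$ at the value $\tau^{(i)}$ of the last one. There are thus at most $2N\kappa$ of them, and at most $32\kappa^3$ heavy candidates in all.

Let $N'$ be the power of two in $[32\kappa^3,64\kappa^3)$. Give a heavy candidate the $N'$ points
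$$f_i^{-1}\big((j+\theta_i)/N'\big),\qquad 0\le j<N'.$$
The number of these above $x$ is within $1$ of $N'f_i(x)$. We reduce them to one point in $\log_2N'$ rounds, and immediately release the candidate with that point as $U_i$.

To define a round, divide $(-1,1]$ into $N'$ equal intervals, closed on the right. Let $\chi(u)$ be the incidence vector of $u$ in the dyadic unions of these intervals. Pair the candidate's remaining points. For each pair $(u,v)$, submit
$$\frac{\chi(u)-\chi(v)}{\sqrt{2\log_2(2N')}}$$
to the algorithm of [ALS21], with $\epsilon=e^{-\Lambda}$. Keep $u$ if the sign is $+1$, and keep $v$ otherwise.

Each round has its own independent instance of that algorithm, shared by all heavy candidates. Its input is fixed once we condition on the $\theta_i$ and the earlier rounds. Each remaining point therefore survives the round with probability $1/2$. The surviving index $j$ is uniform given $\theta_i$, which proves part 1 for heavy candidates.

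The dimension and the input length of each instance are polynomial in $\kappa$. For a grid point $x$, the interval $(x,1]$ is a union of $O(\Lambda)$ dyadic intervals. Except with probability $O(\Lambda e^{-\Lambda})$, every round therefore halves the count above every grid point up to an error $O(\Lambda^{5/2})$, for every prefix of candidates.

The errors of the rounds add up geometrically. The initial counting error contributes at most $32\kappa^3/N'\le1$, and the heavy mass changes by at most $2$ between adjacent grid points. Hence the number of heavy candidates with $U_i>x$ is always within $O(\Lambda^{5/2})=O(E)$ of their mass at $x$.

**Conclusion.** Every prefix of the release order differs by $O(E)$ candidates from a prefix of the arrival order. So $G_0$ holds with $D=\lceil CE\rceil$ for a large absolute constant $C$, except with probability at most $\kappa^{-14}\log^2\kappa$. This bound holds even given one $\theta_i$.

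Finally, $U_i>\tau$ implies $\theta_i<N'f_i(\tau)$ for both kinds of candidate. Therefore
$$\mathbb P(G_0^c,\ U_i>\tau)\le N'f_i(\tau)\,\kappa^{-14}\log^2\kappa\le\kappa^{-10}f_i(\tau).\qquad∎$$

### A.3 Proof of Lemma 2.5

*Proof.* Let $\gamma=1/(\kappa+1)$. Before candidate $i$ arrives, let $A(x)$ be the mass at $x$ of the candidates after the last one with $W_j>x$. If there is no such candidate, use all earlier candidates. We maintain $A(x)<\gamma$ for all $x$.

Draw a uniform $\zeta_i\in(0,1)$, and let $W_i$ be the supremum of
$$\big\{x\in[-1,1]:\ \zeta_i(\gamma-A(x))<3f_i(x)\big\}.$$
This set contains $-1$ and does not contain $1$. Since $A$ is right-continuous, $W_i>x$ for every $x$ in the set. If $W_i>x$, then $A(x)$ is reset to zero. Otherwise $3f_i(x)<\gamma-A(x)$, so the invariant is preserved.

**Part 1.** Suppose a block has $u$ members with $W_i>\tau$. If $u>\kappa$, the claim is immediate. Otherwise, the remaining members form at most $u+1$ runs, each of mass less than $\gamma$ at $\tau$. The mass of the block is then less than $u+(u+1)\gamma\le u+1$.

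**Part 2.** Just before $i$ arrives, let $\Delta=\inf_{x\ge\tau}(\gamma-A(x))$. If $W_i>\tau$, then $\zeta_i\Delta<3f_i(\tau)$. It therefore suffices to bound $\mathbb E[1/\Delta]$.

Fix $0<y<\gamma/2$ and a value $x$. Let $I$ be the shortest block ending at $i-1$ whose mass at $x$ exceeds $\gamma-2y$. The event $A(x)>\gamma-2y$ requires that $I$ exists, that its mass is less than $\gamma$, and that $W_j\le x$ throughout $I$.

Let $0=a_0\le a_1\le\cdots$ be the partial sums of the masses in $I$. Given any history in which its first $l-1$ members have $W_j\le x$, the next one also does with probability at most
$$\Big(1-\frac{3(a_l-a_{l-1})}{\gamma-a_{l-1}}\Big)_+\le\Big(\frac{\gamma-a_l}{\gamma-a_{l-1}}\Big)^3.$$
The product telescopes, giving $\mathbb P(A(x)>\gamma-2y)\le(2y/\gamma)^3$.

Let $F=\sum_jf_j$. For each multiple of $y$ in $[0,F(\tau)]$, choose the largest point at which $F$ takes that value. There are at most $2\kappa/y$ chosen points. Every $x\ge\tau$ has a chosen point $x'\ge x$ with $F(x)-F(x')\le y$. The run defining $A(x')$ contains the run defining $A(x)$, so $A(x')\ge A(x)-y$. A union bound gives
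$$\mathbb P(\Delta<y)\le16\kappa y^2/\gamma^3.$$
This bound also holds for $y\ge\gamma/2$, where it exceeds $1$. Integrating, $\mathbb E[1/\Delta]\le8\sqrt{\kappa/\gamma^3}\le8(\kappa+1)^2$. Hence
$$\mathbb P(W_i>\tau)\le24(\kappa+1)^2f_i(\tau)\le\kappa^3f_i(\tau).\qquad∎$$
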